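\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\hE}{\widehat{\mathsf E}}
\newcommand{\bP}{\overline\Phi}
\newcommand{\ls}{\lesssim}
\newcommand{\eps}{\varepsilon}

\title{The optimal error in self-normalized moderate deviations\\ for the maximum of non-identically distributed sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_k$ be the partial sums of independent centered random variables $X_k$ with finite variances. Put $V_n^2=\sum_{k\le n}X_k^2$ and $M_n=\max_{0\le k\le n}S_k$, and let $\Delta_{n,x}$ be the truncated Lyapunov ratio at level $x$. For $x\ge1$ with $\Delta_{n,x}\le1$ we prove that
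\[
\P(M_n\ge xV_n)=2(1-\Phi(x))-x\varphi(x)\Bigl(1-\frac{\E M_n^2}{\E V_n^2}\Bigr)+O(\Delta_{n,x})(1-\Phi(x)),
\]
with an absolute constant and no further assumption on the distributions. In this range the approximation $2(1-\Phi(x))$ has relative error $O(\Delta_{n,x}^{2/3})$, and the exponent $2/3$ is optimal. Together with a bound for $0\le x\le1$, this removes the regularity condition from the theorem of Liu, Shao and Wang (2013). It also contains the recent i.i.d.\ error bound of Liu, Shao, Shi and Xu as a special case.
\end{abstract}

\section{Introduction and main results}

Let $X_1,\dots,X_n$ be independent, with $\E X_k=0$ and $0<\E X_k^2<\infty$. Write $S_0=0$ and
\[
S_k=\sum_{j=1}^kX_j,\qquad M_n=\max_{0\le k\le n}S_k,\qquad V_n^2=\sum_{j=1}^nX_j^2,\qquad B_n^2=\E V_n^2 .
\]
For $0<r\le1$ put $L_{n,r}=\sum_{k\le n}\E|X_k|^{2+r}$ and $d_{n,r}=B_n/L_{n,r}^{1/(2+r)}$. For $x>0$ put
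\[
\Delta_{n,x}=\sum_{k=1}^n\E\min\bigl\{|xX_k/B_n|^2,\ |xX_k/B_n|^3\bigr\},
\]
so that $\Delta_{n,x}\le(x/d_{n,r})^{2+r}$. Let $\varphi$ and $\bP=1-\Phi$ be the standard normal density and tail.

Self-normalized sums satisfy Cram\'er type theorems without exponential moments. Shao \cite{S99} proved this for i.i.d.\ summands. For arbitrary independent summands, Jing, Shao and Wang \cite{JSW} obtained
\begin{equation}\label{jsw}
\P(S_n\ge xV_n)/\bP(x)=1+O(1)\{(1+x)/d_{n,r}\}^{2+r},\qquad 0\le x\le d_{n,r}.
\end{equation}
For the maximum, the corresponding ratio is
\[
\Pi_n(x)=\P\Bigl(\max_{1\le k\le n}S_k\ge xV_n\Bigr)\Big/\,\bP(x).
\]
Hu, Shao and Wang \cite{HSW} showed that $\Pi_n(x)\to2$ uniformly in $0\le x\le o(n^{1/6})$ for i.i.d.\ variables with four moments. Liu, Shao and Wang \cite{LSW} proved the same convergence for independent variables and $0\le x\le\min\{B_n,o(d_{n,r})\}$, assuming that $d_{n,r}\to\infty$ and that
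\begin{equation}\label{reg}
\max_{k\le n}\frac{\sum_{j=k}^n\E|X_j|^{2+r}}{\sum_{j=k}^n\E X_j^2}\le\tau L_{n,r}^{r/(2+r)}d_{n,r}^{-\delta}\quad\text{for some }\delta,\tau>0 .
\end{equation}
Their error term is of order $x^{-\min\{1/4,\delta/20\}}+\Delta_{n,x}^{1/9}$, and they conjectured that the error in \eqref{jsw} is the right one for i.i.d.\ variables with three moments. Liu, Shao, Shi and Xu \cite{LSSX} recently proved this conjecture. They showed that, for i.i.d.\ variables, $\Pi_n(x)=2+O(\Delta_{n,1+x})$ when $0\le x\le d_{n,r}$.

We determine the error for general independent variables, the setting of \cite{JSW} and \cite{LSW}. Here the analogue of \eqref{jsw} is false. What is missing from it is a single term, governed by
\[
\kappa_n=1-\E M_n^2/B_n^2 ,
\]
a quantity that vanishes for Brownian motion.

\begin{theorem}\label{t1}
If $x\ge1$ and $\Delta_{n,x}\le1$, then
\begin{equation}\label{main}
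\Pi_n(x)=2-\frac{x\varphi(x)}{\bP(x)}\,\kappa_n+O(1)\Delta_{n,x},
\end{equation}
where $O(1)$ is bounded by an absolute constant.
\end{theorem}

The coefficient of $\kappa_n$ lies between $x^2$ and $1+x^2$. The next result estimates $\kappa_n$. Put $D_k^2=\sum_{j=k}^n\E X_j^2$.

\begin{theorem}\label{t2}
There is an absolute constant $A$ such that
\begin{equation}\label{kap}
\E(X_n^-)^2\le B_n^2\kappa_n\le A\sum_{k=1}^n\E\min\{X_k^2,\ |X_k|^3/D_k\}.
\end{equation}
If the $X_k$ are normal, with arbitrary variances, the second inequality can be reversed up to an absolute constant.
\end{theorem}

To cover small $x$, let $\rho_n$ be the unique positive root of
\[
\sum_{k=1}^n\bigl(\delta_k-\rho\,\E X_k^2/B_n^2\bigr)^+=\rho^3,\qquad \delta_k=\E\min\{|X_k/B_n|^2,|X_k/B_n|^3\}.
\]
Clearly $\rho_n\le\Delta_{n,1}^{1/3}$ and $\rho_n\le\max_k\delta_kB_n^2/\E X_k^2$.

\begin{theorem}\label{t3}
There is an absolute constant $A$ such that $|\Pi_n(x)-2|\le A\rho_n$ for $0\le x\le1$.
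\end{theorem}

\begin{corollary}\label{c1}
The following hold with an absolute constant $A$.
\begin{enumerate}
\item[(i)] If $x\ge1$ and $\Delta_{n,x}\le1$, then $-A\Delta_{n,x}^{2/3}\le\Pi_n(x)-2\le A\Delta_{n,x}$. If $1\le x\le d_{n,r}$, then $|\Pi_n(x)-2|\le A(x/d_{n,r})^2$.
\item[(ii)] If $x_n\ge1$ and $\Delta_{n,x_n}\to0$, then $\Pi_n(x)\to2$ uniformly on $[0,x_n]$. In particular, if $d_{n,r}\to\infty$, the convergence is uniform in $0\le x\le o(d_{n,r})$.
\item[(iii)] If $\E|X_k|^{2+r}\le\beta^r\E X_k^2$ for all $k$, then
\[
|\Pi_n(x)-2|\le A(1+x)^{2+r}(\beta/B_n)^r,\qquad 0\le x\le(B_n/\beta)^{r/(2+r)}.
\]
\item[(iv)] If the $X_k$ are i.i.d., then $|\Pi_n(x)-2|\le A\Delta_{n,1+x}$ for $0\le x\le1$, and also for all $x\ge1$ with $\Delta_{n,x}\le1$.
\end{enumerate}
\end{corollary}

Part (ii) is Theorem 2 of \cite{LSW} without condition \eqref{reg} and without the restriction $x\le B_n$. Part (iii) gives the rate $(1+x)^{2+r}n^{-r/2}$ under the hypotheses of their Theorem 1, namely $\sup_k\E|X_k|^{2+r}<\infty$ and $\inf_k\E X_k^2>0$. Part (iv) contains Theorem 2.1 of \cite{LSSX}.

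\begin{remark}
We show in Section 2 that $x^2\kappa_n\le A\Delta_{n,x}^{2/3}$ in the range of Theorem \ref{t1}. Hence, by Taylor's formula, for $x\ge1$ and $\Delta_{n,x}\le1/A$,
\[
\P(M_n\ge xV_n)=2\bP\bigl(xB_n/(\E M_n^2)^{1/2}\bigr)\{1+O(1)\Delta_{n,x}\}.
\]
So the maximum is approximated as accurately as the sum, once the half-normal law is given the correct second moment.
\end{remark}

\begin{remark}
The exponents $2/3$ and $2$ in Corollary \ref{c1}(i) are optimal. Let $X_k$ be symmetric, with $|X_k|=k^{1/(2+r)}$ if $k$ is a power of $2$, and $|X_k|=1$ otherwise. Then $B_n^2\asymp L_{n,r}\asymp n$. For $n=2^j$, \eqref{kap} gives $\kappa_n\ge c\,d_{n,r}^{-2}$. By Theorem \ref{t1} and Corollary \ref{c1}(i),
\[
2-\Pi_n(x)\asymp(x/d_{n,r})^2,\qquad 1\le x\le c_rd_{n,r},
\]
for some $c_r>0$. For $r=1$ this is at least $c\Delta_{n,x}^{2/3}$. At a fixed $x\ge1$ the error is then of order $n^{-1/3}$, while the error in \eqref{jsw} is $O(n^{-1/2})$.

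The bound $\Delta_{n,1}^{1/3}$ for small $x$ is also optimal. Take symmetric variables with $|X_1|=\lceil n^{1/3}\rceil$ and $|X_k|=1$ for $k>1$. The reflection principle gives $2-\Pi_n(0)\ge cn^{-1/6}\asymp\Delta_{n,1}^{1/3}$. Examples of this kind for $M_n/B_n$ go back to Arak and Nevzorov \cite{AN}.
\end{remark}

Several ingredients come from earlier work. Lindley's recursion, the telescoping comparison with an absolute sum, and conditioning on small summands were used for this problem in \cite{LSSX}. The removal of large summands follows \cite{JSW,LSW}. The weights $1/D_k$ appear in Arak's bound \cite{A} for $M_n/B_n$, and overshoot corrections to Brownian approximations are classical \cite{Si}. In place of the Fourier smoothing of \cite{LSSX}, we replace an initial block of the walk by a normal variable, at each dyadic time scale in turn.

Section 2 derives the theorems from two propositions, which are proved in Sections 3 and 4. The letters $A,K,c$ denote positive absolute constants that may change from line to line, and $a\ls b$ means $a\le Ab$. We write $N$ for a standard normal variable independent of everything else.

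\section{Proofs of theorems}

\begin{proof}[Proof of Corollary \ref{c1}]
The indices with $D_k\le\eps$ carry total variance at most $\eps^2$. So \eqref{kap} gives, for every $\eps>0$,
\[
B_n^2\kappa_n\ls\eps^2+\sum_k\E\min\{X_k^2,|X_k|^3/\eps\}.
\]
Choosing $\eps=\Delta_{n,x}^{1/3}B_n/x$ and $\eps=L_{n,r}^{1/(2+r)}$ yields
\begin{equation}\label{k23}
x^2\kappa_n\ls\Delta_{n,x}^{2/3}\quad(\text{if }\Delta_{n,x}\le1),\qquad\qquad B_n^2\kappa_n\ls L_{n,r}^{2/(2+r)} .
\end{equation}
Now (i) follows from Theorem \ref{t1}, and (ii) follows from (i) and Theorem \ref{t3}.

In (iii), \eqref{kap} gives $B_n^2\kappa_n\ls\beta^r\sum_kD_k^{-r}\E X_k^2\le2\beta^rB_n^{2-r}$. Also $\rho_n\le(\beta/B_n)^r$ and $\Delta_{n,x}\le x^{2+r}(\beta/B_n)^r$. In (iv), $\sum_kB_n/D_k\le2n$ gives $\kappa_n\ls\Delta_{n,1}$. Also $\rho_n\le\Delta_{n,1}$, and $x^2\Delta_{n,1}\le\Delta_{n,x}$ for $x\ge1$. Both parts now follow from Theorems \ref{t1} and \ref{t3}.
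\end{proof}

For a sequence $\eta_1,\dots,\eta_n$ define, backwards in $k$,
\begin{equation}\label{lind}
H_n=0,\qquad H_{k-1}=(\eta_k+H_k)^+,\qquad O_k=(\eta_k+H_k)^- .
\end{equation}
Then $H_k=\max_{k\le j\le n}(\eta_{k+1}+\dots+\eta_j)$ depends only on the $\eta_j$ with $j>k$, and $H_0$ is the maximal partial sum. The overshoot satisfies $O_k\le|\eta_k|I\{H_k<|\eta_k|\}$. Since $H_{k-1}^2+O_k^2=(\eta_k+H_k)^2$, for independent centered $\eta_k$ we have
\begin{equation}\label{ident}
\sum_k\E O_k^2=\sum_k\E\eta_k^2-\E H_0^2 .
\end{equation}
Suppose that the pairs $(\eta_k,\eta_k')$ are independent and centered, and let $O'_k$ belong to $(\eta'_k)$. The identity $|a^+-b^+|+|a^--b^-|=|a-b|$ and telescoping give
\begin{equation}\label{contr}
\sum_k\E|O_k-O_k'|^p\le\sum_k\E|\eta_k-\eta_k'|^p,\qquad p=1,2 .
\end{equation}
Summands that vanish identically can be discarded in everything that follows.

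\begin{proposition}\label{p1}
Let the $\eta_k$ be independent and centered. Put $\sigma_k^2=\E\eta_k^2$, $\gamma_k=\E|\eta_k|^3<\infty$ and $D_k^2=\sum_{j\ge k}\sigma_j^2$.
\begin{enumerate}
\item[(i)] If $0\le w_1\le\dots\le w_n$, then $\sum_kw_kD_k\E O_k^2\ls\sum_kw_k\gamma_k$.
\item[(ii)] If $\rho>0$ satisfies
\begin{equation}\label{star}
\sum_k(\gamma_k-\rho\sigma_k^2)^+\le\rho^3,
\end{equation}
then $\sigma_k\le2\rho$ and $\P(H_k\le y)\ls(y+\rho)/D_k$ for all $k\ge1$ and $y\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\eta_k=X_k$. By \eqref{ident}, $B_n^2\kappa_n=\sum_k\E O_k^2$. The lower bound in \eqref{kap} follows because $O_n=X_n^-$.

For the upper bound, put $b_k=\E[X_k^2;|X_k|>D_k]$. Form $X_k'$ by centering $X_kI\{|X_k|\le D_k\}$ and adding an independent centered normal variable, chosen so that $\E X_k'^2=\E X_k^2$. The added variance is at most $\min\{2b_k,D_k^2\}$. Hence
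\[
\E(X_k-X_k')^2\le3b_k,\qquad \E|X_k'|^3\ls\E[|X_k|^3;|X_k|\le D_k]+D_kb_k .
\]
Apply Proposition \ref{p1}(i) to $(X_k')$ with $w_k=1/D_k$, and use \eqref{contr} with $p=2$.

If $X_k$ is $N(0,\sigma_k^2)$ for all $k$, then $H_k$ is stochastically smaller than the supremum of Brownian motion on $[0,D_k^2]$. So $\P(H_k\le\sigma_k)\ge c\sigma_k/D_k$. Since $O_k\ge\sigma_k$ on $\{X_k\le-2\sigma_k,\ H_k\le\sigma_k\}$, we get $\E O_k^2\ge c\sigma_k^3/D_k$.
\end{proof}

The second proposition treats bounded summands. For $x>0$ set
\[
u=\max\{x,1\},\qquad z=xu,\qquad\omega=\min\{x,1\}.
\]
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_k|\le1/4$. Define $\sigma_k,\gamma_k,D_k,H_k,O_k$ from $(\xi_k)$. Put $t_k=\sum_{j\le k}\sigma_j^2$, $\zeta_k=\xi_k^2-\sigma_k^2$ and $Z=\sum_k\zeta_k$. Assume that, for some $0<\Delta\le1$,
\begin{equation}\label{hyp}
\sum_k\gamma_k\ls\Delta,\qquad|t_n-u^2|\ls\Delta .
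\end{equation}
Call $\psi\in C^2(\mathbb R)$ \emph{admissible} if
\[
z/2\le\psi\le2z,\qquad|\psi'|+|\psi''|\ls\omega,\qquad|\psi(0)-z|\ls\Delta .
\]
The constants in the next statement depend only on those implied in these hypotheses.

\begin{proposition}\label{p2}
Under \eqref{hyp} we have $\P(|Z|>u^2/2)\ls\Delta e^{-u^2}$. Moreover, the following hold for a sufficiently small $c$.
\begin{enumerate}
\item[(a)] If $x\ge1$, $\Delta\le c$ and $\psi$ is admissible, then
\[
\P(H_0\ge\psi(Z))=2\bP(x)-\frac{\varphi(x)}x\sum_k\E O_k^2+O(\Delta\bP(x)).
\]
\item[(b)] If $x\le1$, $\psi$ is admissible and \eqref{star} holds with $\Delta\le\rho\le cx$, then
\[
\P(H_0\ge\psi(Z))=2\bP(x)+O(\rho).
\]
\item[(c)] If $x\ge1$ and $y\ge0$, then $\P(H_0+|Z|\ge x^2-y)\ls e^y\,\bP(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proofs of Theorems \ref{t1} and \ref{t3}]
Let $x>0$. The event in $\Pi_n(x)$ is then $\mathcal E=\{M_n\ge xV_n\}$. Put $Y_k=uX_k/B_n$, $\delta_k=\E\min\{Y_k^2,|Y_k|^3\}$ and $\Delta=\sum_k\delta_k=\Delta_{n,u}$. We have $\Delta\le1$ in both theorems.

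Set $Y_k'=Y_k$ if $|Y_k|\le1/8$. Otherwise let $Y_k'$ be an independent draw from the law of $Y_k$ given $|Y_k|\le1/8$. (If that event is null, take $Y_k'=0$.) The number $\nu$ of indices with $|Y_k|>1/8$ is independent of $(Y_k')$. With $\xi_k=Y_k'-\E Y_k'$,
\begin{equation}\label{trunc}
\P(|Y_k|>1/8)+|\E Y_k'|+\E|Y_k-\xi_k|+\E(Y_k-\xi_k)^2+|\E Y_k^2-\sigma_k^2|+\gamma_k\ls\delta_k .
\end{equation}
In particular \eqref{hyp} holds. Let $H_0'$ be the maximal partial sum of $(Y'_k)$, and let $Q'=\sum_kY_k'^2$. Then, surely,
\begin{equation}\label{shift}
|H_0'-H_0|+|Q'-u^2-Z|\ls\Delta .
\end{equation}

Fix a smooth $\vartheta:\mathbb R\to[2/3,3/2]$ with bounded derivatives such that $\vartheta(v)=\sqrt{1+v}$ for $|v|\le1/2$. The functions $\psi_\pm(w)=z\vartheta(w/u^2)\pm K\Delta$ are admissible when $K\Delta\le z/6$. For $K$ large, \eqref{shift} shows that on $\{\nu=0,\ |Z|\le u^2/2\}$
\[
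H_0\ge\psi_+(Z)\ \Longrightarrow\ \mathcal E\ \Longrightarrow\ H_0\ge\psi_-(Z).
\]
By the independence of $\nu$ and $(\xi_k)$,
\begin{equation}\label{sand}
(1-A\Delta)\P(H_0\ge\psi_+(Z))-A\Delta e^{-u^2}\le\P(\mathcal E,\nu=0)\le\P(H_0\ge\psi_-(Z))+A\Delta e^{-u^2}.
\end{equation}

\emph{The case $x\ge1$.} Suppose that $\mathcal E$ occurs and $\nu=m\le x^2$. Let $Q_1$ be the sum of $Y_k^2$ over the $m$ large summands, and $Q_2$ the sum over the others. Two applications of the Cauchy--Schwarz inequality give
\[
H_0'+m/8+\sqrt{mQ_1}\ge x\sqrt{Q_1+Q_2}\ge\sqrt{mQ_1}+\sqrt{(x^2-m)Q_2}.
\]
Since $Q_2\ge Q'-m$, we obtain $H_0'\ge\min\{x^2,Q'\}-2m$. This last inequality is trivial if $m>x^2$. By \eqref{shift} and Proposition \ref{p2}(c),
\[
\P(\mathcal E,\nu=m)\ls\P(\nu=m)e^{2m}\,\bP(x)\qquad\text{for all }m\ge0 .
\]
As $\E e^{2\nu}\le e^{A\Delta}$ and $\P(\nu=0)\ge1-A\Delta$, it follows that
\begin{equation}\label{big}
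\P(\mathcal E)\ls\bP(x),\qquad\P(\mathcal E,\nu\ge1)\ls\Delta\bP(x).
\end{equation}
The first bound and \eqref{k23} prove \eqref{main} when $c\le\Delta\le1$.

Now let $\Delta\le c$, and let $O_k^Y$ be the overshoots of $(Y_k)$. By \eqref{ident}, $\sum_k\E(O_k^Y)^2=x^2\kappa_n$. Since $O_k\le1/4$,
\[
|(O_k^Y)^2-O_k^2|\le(O_k^Y-O_k)^2+|O_k^Y-O_k| .
\]
So \eqref{contr} and \eqref{trunc} give $\sum_k\E O_k^2=x^2\kappa_n+O(\Delta)$. Theorem \ref{t1} follows from \eqref{sand}, \eqref{big} and Proposition \ref{p2}(a).

\emph{The case $x\le1$.} We may assume that $\rho_n$ is small. By the definition of $\rho_n$, we have $\delta_k\le\rho_n\E Y_k^2+e_k$ with $e_k\ge0$ and $\sum_ke_k=\rho_n^3$. Thus $\Delta\le2\rho_n$. Also, \eqref{trunc} gives $\delta_k\le2\rho_n\sigma_k^2+2e_k$. Hence $(\xi_k)$ satisfies \eqref{star} with $\rho=A\rho_n$.

Let $x_1=K\rho_n\le1$, with $K$ large. For $x_1\le x\le1$ the assertion follows from \eqref{sand}, Proposition \ref{p2}(b) and $\P(\nu\ge1)\ls\Delta$. For $0\le x<x_1$, the probability in $\Pi_n(x)$ lies between $1$ and its value at $x_1$, which is $1-O(\rho_n)$. This proves Theorem \ref{t3}.
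\end{proof}

\section{Proof of Proposition \ref{p1}}

We combine Harris' inequality with optional stopping, as in Denisov, Sakhanenko and Wachtel \cite{DSW}. For $\rho=\max_k\gamma_k/\sigma_k^2$, the probability bound in (ii) goes back to Arak \cite{A}.

Consider independent centered $\eta_1,\dots,\eta_m$ with partial sums $S_j$, and let $y>0$. Put
\[
s_j^2=y^2+\sum_{i\le j}\sigma_i^2,\quad T=\min\{j:S_j>y\},\quad p_j=\P(T>j),\quad F=\max_{0\le j\le m}s_jp_j .
\]
Call $j$ \emph{bad} if $\sum_{i\le j}\E[\eta_i^2;|\eta_i|>s_j]>s_j^2/2$.

\begin{lemma}\label{l1}
With $\ell_j=cF^{1/3}s_{j-1}^{2/3}$ and $c$ sufficiently small,
\begin{equation}\label{F}
F\ls y+\sum_{j=1}^m\min\{1,F/s_{j-1}\}\,\E[|\eta_j|;|\eta_j|>\ell_j]+\sum_{j=1}^m\frac{\E[\eta_j^2;|\eta_j|>s_j]}{s_j}.
\end{equation}
The last sum may be omitted if no index is bad.
\end{lemma}

\begin{proof}
If $j$ is bad, then $s_j$ is at most twice the last sum. Suppose that $j$ is not bad. Then $G=y^2+\sum_{i\le j}\eta_i^2I\{|\eta_i|\le s_j\}$ satisfies $\E G\ge s_j^2/2$ and $\E G^2\le2s_j^4$. By H\"older's inequality, $\E\sqrt G\ge s_j/4$. The Marcinkiewicz--Zygmund inequality now gives
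\[
\E(y-S_j)^+\ge\max\{y,\E|S_j|/2\}\ge cs_j .
\]
Both $(y-S_j)^+$ and $I\{T>j\}$ are nonincreasing in each $\eta_i$. They are therefore positively correlated, by Harris' inequality \cite{H}. Optional stopping yields
\[
cs_jp_j\le\E[y-S_j;T>j]=y+\E[S_T-y;T\le j]\le y+\E[\eta_T;T\le m].
\]
Since $\eta_j$ is independent of $\{T\ge j\}$,
\[
\E[\eta_T;T\le m]\le\E[\ell_T;T\le m]+\sum_jp_{j-1}\E[|\eta_j|;|\eta_j|>\ell_j].
\]
For $v>0$, considering the first $j$ with $s_j>v$ shows that $\P(s_{T-1}>v,\,T\le m)\le\min\{1,F/v\}$. Thus $\E[s_{T-1}^{2/3};T\le m]\le3F^{2/3}$. If the constant in $\ell_j$ is small enough, the term $\E[\ell_T;T\le m]$ can be absorbed into the left side of \eqref{F}.
\end{proof}

\begin{proof}[Proof of (i)]
On $\{|\eta_j|>\ell_j\}$ we have $F/s_{j-1}\ls(|\eta_j|/s_{j-1})^3$. Hence the $j$th terms of the two sums in \eqref{F} are $\ls g_j(s_{j-1}^2)$, where
\[
g_j(v)=\E\bigl[|\eta_j|\min\{1,|\eta_j|^3v^{-3/2}\}+\eta_j^2v^{-1/2}I\{\eta_j^2>v\}\bigr].
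\]
The function $g_j$ is nonincreasing, and $\int_0^\infty g_j=5\gamma_j$.

Condition on $\eta_k$, and apply the lemma to $\eta_{k+1},\dots,\eta_n$ with $y=|\eta_k|+\sigma_k$. Since $O_k^2\le\eta_k^2I\{H_k\le y\}$, we get
\[
D_k\E O_k^2\ls\gamma_k+\sigma_k^2\sum_{j>k}g_j(\sigma_k^2+\dots+\sigma_{j-1}^2).
\]
Multiply by $w_k$ and sum over $k$. The result follows because $w_k\le w_j$ for $k<j$, and
\[
\sum_{k<j}\sigma_k^2g_j(\sigma_k^2+\dots+\sigma_{j-1}^2)\le\int_0^\infty g_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
From $\sigma_k^3\le\gamma_k\le\rho\sigma_k^2+\rho^3$ we get $\sigma_k\le2\rho$. By monotonicity it suffices to treat $y\ge4\rho$. Apply the lemma to $\eta_{k+1},\dots,\eta_n$. No index is bad, because $(\rho s_j^2+\rho^3)/s_j\le s_j^2/2$. Moreover $s_j\le2s_{j-1}$. By Markov's inequality and \eqref{star}, the first sum in \eqref{F} is
\[
\ls F^{1/3}\sum_j\gamma_js_{j-1}^{-7/3}\ls F^{1/3}\Bigl(\rho\int_{y^2}^\infty v^{-7/6}\,dv+\rho^3y^{-7/3}\Bigr)\ls F^{1/3}y^{2/3}.
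\]
Hence $F\ls y$. The last of the $s_j$ is at least $D_k$, so $\P(H_k\le y)\le F/D_k\ls y/D_k$.
\end{proof}

\section{Proof of Proposition \ref{p2}}

For an index set $I$, let $S_I,Z_I,t_I,\Gamma_I$ be the sums over $I$ of $\xi_j,\zeta_j,\sigma_j^2,\gamma_j$, respectively. In this section $S_k=S_{(0,k]}$ and $Z_k=Z_{(k,n]}$. Let $\varphi_t$ be the $N(0,t)$ density, and recall that
\begin{equation}\label{gt}
\varphi_t(y)=e^{-\lambda y+\lambda^2t/2}\varphi_t(y-\lambda t).
\end{equation}
We often tilt the law of $\xi_j$ by $e^{\alpha\xi_j+\alpha'\zeta_j}$, with $\alpha,\alpha'$ bounded. This preserves independence. Writing $\hE$ for the tilted expectation, Taylor's formula gives
\begin{equation}\label{tilt}
\begin{gathered}
\log\E e^{\alpha\xi_j+\alpha'\zeta_j}=\alpha^2\sigma_j^2/2+O(\gamma_j),\qquad\hE\xi_j=\alpha\sigma_j^2+O(\gamma_j),\\
|\hE\zeta_j|+\hE|\xi_j|^3+\hE|\xi_j\zeta_j|+\hE|\zeta_j|^{3/2}\ls\gamma_j .
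\end{gathered}
\end{equation}

\begin{lemma}\label{l2}
Let $I=(a,b]$, $R=\max_{a\le j\le b}|S_j-S_a|$ and $Z^*=\max_k|Z_k|$. For fixed $K$ and $0\le\lambda\le2$,
\begin{equation}\label{m1}
\E e^{\lambda R+K|Z_I|}\ls e^{\lambda^2t_I/2},\qquad\E Z^{*2}e^{KZ^*}\ls\Delta .
\end{equation}
If $t_I\ls1$, then
\begin{equation}\label{m2}
\E R^2e^{2R}\ls t_I,\qquad\E R^4e^{2R}\ls t_I^2+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Tilt by $e^{\pm KZ_I}$. By \eqref{tilt}, the normalizing factor is of order one, and $S_j-S_a$ differs by $O(1)$ from a martingale $m_j$. Doob's $L^2$ inequality for the submartingales $e^{\pm\lambda m_j/2}$ gives the first bound.

For $p\ge2$, expanding the exponential and applying Doob's inequality to each power gives $\E R^pe^{2R}\le4\E|S_I|^pe^{2|S_I|}$. Under the tilts $e^{\pm2S_I}$, the sum $S_I$ has mean and variance $O(t_I)$, and fourth moment $O(t_I^2+\Delta)$. This proves \eqref{m2}. The same argument applies to $Z^*$, because $Z$ has mean and variance $O(\Delta)$ under the tilts $e^{\pm KZ}$.
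\end{proof}

The bound on $\P(|Z|>u^2/2)$ follows from \eqref{m1} and Markov's inequality.

We next need Bikelis' inequality \cite{B}. It says that if $W$ is a sum of independent centered variables, with total variance $\sigma^2$ and total third absolute moment $\gamma$, then
\[
|\P(W\le w)-\Phi(w/\sigma)|\ls\gamma/(\sigma+|w|)^3\qquad\text{for all }w .
\]

\begin{lemma}\label{l3}
Let $v\ge0$ and $t=s^2=v+t_I>0$. Suppose that $\Gamma:=\Gamma_I\le c_1s^3$, where $c_1$ is a sufficiently small constant. Let $\chi\in C^2(\mathbb R)$ satisfy $\chi(0)=0$ and $|\chi'|+|\chi''|\ls1$. Then, for $\lambda\in\{1,2\}$ and all real $y$,
\[
\bigl|\P\bigl(\sqrt vN\pm S_I-\chi(Z_I)\ge y\bigr)-\bP(y/s)\bigr|\ls\Gamma e^{-\lambda|y|+\lambda^2t/2}q_s(y),
\]
where $q_s(y)=\min\{s^{-1},s^{-3/4}\}+(s+|y|)^{-3}$.
\end{lemma}

\begin{proof}
By symmetry take the plus sign. Since $\Gamma\ls1$, we have $\Gamma\ls s$ and $\Gamma\ls c_1^{2/3}t$. Also $\max_{j\in I}\sigma_j^2\le c_1^{2/3}t$.

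\emph{The linear part.} First consider $W=\sqrt vN+S_I-\chi'(0)Z_I$. As $-W$ has the same form, we may assume $y\ge0$. The bound is continuous in $y$, so strict and weak inequalities are interchangeable.

By \eqref{tilt}, $\E e^{\lambda W}=e^{\lambda^2t/2}(1+O(\Gamma))$. Under the law $\widehat\P$ tilted by $e^{\lambda W}$, the variable $W$ has mean $\lambda t+O(\Gamma)$ and variance $t+O(\Gamma)$. Apply Bikelis' inequality, dividing the normal term into arbitrarily small pieces, and then adjust the mean and variance. For $w\ge y$ this gives
\[
\bigl|\widehat\P(W\le w)-\Phi((w-\lambda t)/s)\bigr|\ls\frac{\Gamma(s^{-1}+s^{-3})}{(1+|w-\lambda t|/s)^3}\ls\Gamma q_s(y).
\]
Now use $\P(W\ge y)=\E e^{\lambda W}\,\hE[e^{-\lambda W};W\ge y]$, integrate by parts, and compare with \eqref{gt}. The factor $1+O(\Gamma)$ is harmless, since $\bP(y/s)\ls\min\{1,s^{-1}\}e^{-\lambda y+\lambda^2t/2}$. This proves the bound for $W$.

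\emph{The nonlinear part.} Split $I$ and the normal term into two independent groups, whose contributions to $t$ lie in $[t/3,2t/3]$. Correspondingly, write $W=W_1+W_2$ and $Z_I=Z^{(1)}+Z^{(2)}$. Then
\[
|\chi(Z_I)-\chi'(0)Z_I|\le\max\{\Lambda_1,\Lambda_2\},\qquad\Lambda_i=A\min\{|Z^{(i)}|^2,|Z^{(i)}|\}.
\]
It remains to bound $\P(|W-y|\le\Lambda_i)$. By symmetry take $i=1$ and $y\ge0$. Condition on the first group, and apply the linear case and \eqref{gt} to $W_2$. With $\hE$ now tilted by $e^{\lambda W_1}$,
\[
\P(|W-y|\le\Lambda_1)\ls e^{-\lambda y+\lambda^2t/2}\,\hE\Bigl[e^{\lambda\Lambda_1}\Bigl(\min\{1,\Lambda_1/s\}+\Gamma\sup_{|w-y+W_1|\le\Lambda_1}q_s(w)\Bigr)\Bigr].
\]
Bound $e^{\lambda\Lambda_1}$ by $e^{KZ^{(1)}}+e^{-KZ^{(1)}}$ and absorb each term into the tilt. Under the resulting laws, \eqref{tilt} and the von Bahr--Esseen and Rosenthal inequalities give
\[
\hE|Z^{(1)}|^p\ls\Gamma\quad(p=3/2,\,2,\,3),\qquad\hE|W_1|^3\ls s^3\quad(\text{if }s\le1).
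\]
Since $\min\{1,\Lambda_1/s\}\ls\min\{|Z^{(1)}|^2s^{-1},|Z^{(1)}|^{3/2}s^{-3/4}\}$, the first term contributes $O(\Gamma q_s(y))$. So does the second if $s\ge1$, because then $q_s\asymp s^{-1}$.

If $s<1$, the supremum is $\ls q_s(y)+s^{-3}I\{|W_1|+\Lambda_1>y/2\}$. The event here has tilted probability $\ls\min\{1,s^3/y^3\}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of (c)]
We may assume that $x$ is large. Choose $a$ with $x^2/8\le t_a\le x^2/4$. We have $H_0=\max\{\max_{j\le a}S_j,\ S_a+H_a\}$. By \eqref{m1},
\[
\P\Bigl(\max_{j\le a}S_j+|Z|\ge x^2-y\Bigr)\ls e^{y-7x^2/8}.
\]
By Lemma \ref{l3} and \eqref{gt}, $\P(S_a\pm Z_{(0,a]}\ge w)\ls x^{-1}e^{-w+t_a/2}$ for all real $w$. Conditioning on the summands after time $a$, and using \eqref{m1}, gives
\[
\P(S_a+H_a+|Z|\ge x^2-y)\ls x^{-1}e^{y-x^2+t_a/2}\,\E e^{H_a+|Z_a|}\ls x^{-1}e^{y-x^2/2}.\qedhere
\]
\end{proof}

We prove (a) and (b) together. In case (a), set $\rho=A\Delta^{1/3}$, with $A$ large enough that \eqref{star} holds. The target error is
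\[
\eps=\Delta\bP(x)\ \text{ in case (a)},\qquad\eps=\rho\ \text{ in case (b)}.
\]
For $t>0$ define
\[
U_{v,I}(h,w)=\P\bigl(|\sqrt vN+S_I+h|\ge\psi(w+Z_I)\bigr),\qquad U_t=U_{t,\varnothing}.
\]
The function $U_t(h,w)$ is even in $h$ and satisfies $\partial_tU_t=\frac12\partial_h^2U_t$. Apply Lemma \ref{l3} with $\chi=\psi(w+\cdot)-\psi(w)$. If $t=s^2=v+t_I$ and $\Gamma_I\le c_1s^3$, we obtain
\begin{equation}\label{rep}
|U_{v,I}(h,w)-U_t(h,w)|\ls\Gamma_I\sum_\pm e^{-\lambda|\psi(w)\pm h|+\lambda^2t/2}q_s(\psi(w)\pm h).
\end{equation}
Put
\[
G_k=\P(|S_k+H_k|\ge\psi(Z)),\qquad J_k=U_{t_{k-1}}(0,Z_{k-1})-U_{t_{k-1}}(-O_k,Z_{k-1}).
\]
The probability to be estimated is $G_0$.

Let $a_i$ be the largest $k$ with $t_k\le2^{-i-6}x^2$. Let $m$ be the largest $i$ with $2^{-i-6}x^2\ge(K\rho)^2$, where $K$ is a large constant. If $c$ is small, then $m\ge0$. Since $\sigma_k\le2\rho$, we have $t_{a_i}\ge0.9\cdot2^{-i-6}x^2$ for $i\le m$, and $t_{a_m}\asymp\rho^2$. Condition \eqref{star} gives $\Gamma_I\le\rho t_I+\rho^3$. Hence, for $K$ large, \eqref{rep} applies whenever $t\ge t_{a_m}/2$. Finally, Proposition \ref{p1}(ii) gives
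\begin{equation}\label{small}
\P(H_k\le y)\ls y+\rho\qquad\text{whenever }D_k\ge1/2,
\end{equation}
and in particular for $1\le k\le a_0$. Parts (a) and (b) follow by adding up the estimates of the next lemma.

\begin{lemma}\label{l4}
In cases (a) and (b),
\begin{align}
\E U_{t_{a_0}}(H_{a_0},Z_{a_0})&=2\bP(x)+\sum_{k>a_0}\E J_k+O(\eps),\label{e1}\\
G_{a_0}&=\E U_{t_{a_0}}(H_{a_0},Z_{a_0})+O(\eps),\label{e2}\\
G_{a_m}&=G_{a_0}+\sum_{a_m<k\le a_0}\E J_k+O(\eps),\label{e3}\\
G_0&=G_{a_m}+O(\eps),\label{e4}\\
\sum_{k>a_m}\E J_k&=\begin{cases}-x^{-1}\varphi(x)\sum_{k=1}^n\E O_k^2+O(\eps)&\text{in case (a)},\\ O(\eps)&\text{in case (b)}.\end{cases}\label{e5}
\end{align}
\end{lemma}

\begin{proof}[Proof of \eqref{e1}]
By \eqref{lind},
\[
U_{t_{k-1}}(H_{k-1},Z_{k-1})=U_{t_{k-1}}(H_k+\xi_k,Z_k+\zeta_k)+J_k .
\]
Also $U_{t_n}(0,0)=2\bP(x+O(\Delta/u))=2\bP(x)+O(\eps)$. It therefore suffices to show that $\sum_{k>a_0}|\theta_k|\ls\eps$, where
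\[
\theta_k=\E U_{t_{k-1}}(H_k+\xi_k,Z_k+\zeta_k)-\E U_{t_k}(H_k,Z_k).
\]
The pair $(\xi_k,\zeta_k)$ is centered and independent of $(H_k,Z_k)$. Expand the first term to second order in $\xi_k$ and to first order in $\zeta_k$. Expand the second term to first order in $t$ about $t_{k-1}$. The main terms cancel by the heat equation. The four remainders involve
\[
|\xi_k|^3\partial_h^3U,\qquad|\xi_k\zeta_k|\,\partial_h\partial_wU,\qquad\zeta_k^2\partial_w^2U,\qquad\sigma_k^4\partial_h^4U .
\]
Below, $t=s^2\in[x^2/128,t_n]$, $1\le i+j\le4$ and $j\le2$.

In case (a), \eqref{gt} and the bound $\psi(w)\ge x^2-A-A|w|$ give
\[
|\partial_h^i\partial_w^jU_t(h,w)|\ls x^{-1}e^{-x^2+t/2+|h|+A|w|}.
\]
By \eqref{m1}, $|\theta_k|\ls\gamma_kx^{-1}e^{-x^2+t_n/2}\ls\gamma_k\bP(x)$, which suffices.

In case (b), the formula $1-U_t(h,w)=\int_{-\psi(w)}^{\psi(w)}\varphi_t(y-h)\,dy$ and $\psi\ls z\ls s$ give
\begin{equation}\label{db}
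|\partial_h^i\partial_w^jU_t(h,w)|\ls zs^{-1-i}e^{-|h|/s}.
\end{equation}
Let $s^2\asymp t_{k-1}$. For every real $y$ we claim that
\begin{equation}\label{loc}
\E\int_0^1e^{-|H_k+vy|/s}\,dv\le\min\{1,2s/|y|\}\,\P(H_k\le2|y|)+\E e^{-H_k/(2s)}\ls s .
\end{equation}
The first inequality comes from separating the cases $H_k\le2|y|$ and $H_k>2|y|$. The second follows from \eqref{small} and $\rho\ls s$ if $D_k\ge1/2$. Otherwise $s\ge c$ and it is trivial.

Use \eqref{loc} in the first remainder, written in integral form. Use it also in the last remainder, with $y=0$, noting that $\sigma_k^4\ls s\gamma_k$. For the other two, \eqref{db} alone suffices. We get $|\theta_k|\ls\gamma_kzt_{k-1}^{-3/2}$. By \eqref{star},
\[
\sum_{k>a_0}|\theta_k|\ls\rho z\int_{t_{a_0}}^\infty t^{-3/2}\,dt+\rho^3/z^2\ls\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{e2}]
Let $a=a_0$. Then $G_a=\E U_{0,(0,a]}(H_a,Z_a)$. Apply \eqref{rep} with $\lambda=1$ and $s\asymp x$. In case (a), by \eqref{m1}, the error is
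\[
\ls\Delta x^{-1}e^{-x^2+t_a/2}\,\E e^{H_a+A|Z_a|}\ls\Delta\bP(x).
\]
In case (b) we have $\Gamma_{(0,a]}\ls\rho s^2$ and $\psi\ls s$. By \eqref{small}, the error is
\[
\ls\rho s^2\{s^{-3/4}+\E(s+H_a)^{-3}\}\ls\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{e3}]
Fix a block $(a,b]=(a_{i+1},a_i]$ with $i<m$. Put $s^2=t_a\asymp t_b$ and $\Gamma=\Gamma_{(0,b]}$, and let $R$ be as in Lemma \ref{l2}. We show that $G_a-G_b-\sum_{a<k\le b}\E J_k$ is bounded by a constant times
\begin{equation}\label{blk}
\begin{cases}
\Delta e^{-3x^2/4}&\text{in case (a) with }s>1,\\
\Delta e^{-x^2}(s^{1/4}+\Delta s^{-3})&\text{in case (a) with }s\le1,\\
\rho s/z&\text{in case (b)}.
\end{cases}
\end{equation}
The values of $s$ decrease geometrically and lie between $\rho$ and $x$. In case (a) we also have $\Delta\ls\rho^3$. So these bounds add up to $O(\eps)$.

Put $h_1=H_a$ and $h_2=S_b-S_a+H_b$. Then $h_1-h_2=\sum_{a<k\le b}O_k\ge0$. If $h_1>h_2$, the maximum defining $H_a$ is attained before time $b$. In that case
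\begin{equation}\label{osc}
-R\le h_2<h_1\le R,\qquad H_b\le2R .
\end{equation}
Since $R$ and $H_b$ are independent, \eqref{small} gives
\begin{equation}\label{lt}
\P(h_1\ne h_2\mid R)\ls R+s,\qquad\sum_{a<k\le b}\E O_k\ls\min\{s,s^2\}.
\end{equation}

\emph{Step 1: replacing $S_a$ by a normal variable.} We have
\[
G_a-G_b=\E\bigl[U_{0,(0,a]}(h_1,Z_a)-U_{0,(0,a]}(h_2,Z_a)\bigr].
\]
Replace $U_{0,(0,a]}$ by $U_{t_a}$, using \eqref{rep} with $\lambda=2$. Only the event $\{h_1\ne h_2\}$ contributes, and on it \eqref{osc} holds. Recall that $\psi\ge z/2$.

If $s>1$, the error is $\ls\Delta e^{-x^2+2t_a}\E e^{2R}\ls\Delta e^{-x^2+2t_b}$. This is within \eqref{blk}, since $t_b\le x^2/64$. If $s\le1$, then by \eqref{lt} the error is
\[
\ls\Gamma e^{-z}\,\E\bigl[(R+s)e^{2R}\bigl(s^{-3/4}+z^{-3}+s^{-3}I\{R>z/4\}\bigr)\bigr].
\]
By \eqref{m2}, $\E(R+s)e^{2R}\ls s$. Also by \eqref{m2}, $\E[(R+s)e^{2R};R>z/4]$ is $\ls s^4+\Delta$ in case (a), and $\ls s^2/z$ in case (b). We have $\Gamma\ls\Delta$ in case (a) and $\Gamma\ls\rho s^2$ in case (b). So the error is again within \eqref{blk}.

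\emph{Step 2: telescoping.} The quantities $S_{k-1}+H_{k-1}$ and $S_k+H_k$ coincide unless $O_k>0$. When $O_k>0$, they equal $S_{k-1}$ and $S_{k-1}-O_k$. The pair $(O_k,Z_{k-1})$ is independent of the summands before time $k$. Hence
\[
\E\bigl[U_{t_a}(h_1,Z_a)-U_{t_a}(h_2,Z_a)\bigr]=\sum_{a<k\le b}\E\bigl[J_k+f_k(0,Z_{k-1})-f_k(-O_k,Z_{k-1})\bigr],
\]
where $f_k=U_{t_a,(a,k-1]}-U_{t_{k-1}}$.

Let $\tilde f_k=U_{t_a/2,(a,k-1]}-U_{t_{k-1}-t_a/2}$. Then $f_k(h,w)=\E\tilde f_k(h+sN/\sqrt2,w)$, and so
\[
|\partial_hf_k(h,w)|\ls s^{-1}\,\E|N\tilde f_k(h+sN/\sqrt2,w)| .
\]
Let $|h|\le\omega/4$, and bound $\tilde f_k$ by \eqref{rep} with $\lambda=2$. If $s>1$, this gives $|\partial_hf_k|\ls\Delta e^{-x^2+3t_b}$.

If $s\le1$, the arguments of $q_s$ are at least $z/8$ unless $s|N|>z/8$. Moreover $s^{-3}I\{s|N|>z/8\}\ls|N|^3z^{-3}$. Thus
\[
|\partial_hf_k(h,w)|\ls\Gamma e^{-z}s^{-1}(s^{-3/4}+z^{-3}).
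\]
In case (a) we always have $O_k\le\omega/4$. In case (b), when $O_k>z/4$ we use \eqref{rep} directly, which gives $|f_k|\ls\Gamma s^{-3}\ls\Gamma s^{-3}O_k/z$.

By \eqref{lt}, the total contribution of the $f_k$ is therefore bounded, in the three cases of \eqref{blk}, by constants times
\[
\Delta xe^{-x^2+3t_b},\qquad\Delta e^{-x^2}s^{1/4},\qquad\rho s^4\bigl(s^{-7/4}+s^{-1}z^{-3}+s^{-3}z^{-1}\bigr).
\]
Each of these is within \eqref{blk}.
\end{proof}

\begin{proof}[Proof of \eqref{e4}]
Let $a=a_m$ and $R=\max_{j\le a}|S_j|$. As in \eqref{osc}, if $H_0\ne S_a+H_a$, then both lie in $[-R,R]$ and $H_a\le2R$. Hence
\[
|G_0-G_a|\le\P(R\ge z/2,\ H_a\le2R).
\]
In case (a) this is $\ls e^{-z}\E R^4e^{2R}\ls\Delta e^{-x^2}$, by \eqref{m2} and $t_a^2\ls\rho^4\ls\Delta$. In case (b) it is $\ls\E R+\rho\ls\rho$, by \eqref{small}.
\end{proof}

\begin{proof}[Proof of \eqref{e5} in case (a)]
For $0<t\le t_n$, $y\ge x^2/4$ and $0\le j\le3$,
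\begin{equation}\label{pb}
|\varphi_t^{(j)}(y)|\ls x^{-1}e^{-y+x^2/2}.
\end{equation}
For $t\ge x^2/128$ this follows from \eqref{gt}. For smaller $t$ it follows from $|\varphi_t^{(j)}(y)|\ls y^{-j-1}e^{-y^2/(4t)}$.

Since $U_t$ is even in $h$ and $O_k\le|\xi_k|\le1/4$, Taylor's formula and \eqref{pb} give
\[
J_k=\varphi'_{t_{k-1}}(\psi(Z_{k-1}))\,O_k^2+O\bigl(\bP(x)e^{A|Z_k|}|\xi_k|^3\bigr).
\]
Replace $\psi(Z_{k-1})$ by $\psi(0)$, and then $t_{k-1}$ by $t_n=t_{k-1}+D_k^2$. Using \eqref{pb}, the heat equation and $\min\{1,D_k^2\}\le D_k$, we find
\[
\varphi'_{t_{k-1}}(\psi(Z_{k-1}))=-x^{-1}\varphi(x)+O(\bP(x))\bigl(Z^*e^{AZ^*}+D_k+\Delta\bigr).
\]

We now sum the errors. By \eqref{m1} and independence, $\sum_k\E|\xi_k|^3e^{A|Z_k|}\ls\Delta$. By Proposition \ref{p1}(i) with $w_k=1$,
\[
\sum_kD_k\E O_k^2\ls\Delta .
\]
This also gives $\sum_{k\le a_m}\E O_k^2\ls\Delta$, because $D_k\ge1/2$ for these $k$. By \eqref{ident} and the second bound in \eqref{k23} with $r=1$,
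\begin{equation}\label{o23}
\sum_k\E O_k^2\ls\Delta^{2/3}.
\end{equation}
It remains to show that $\E[Z^*e^{AZ^*}\sum_kO_k^2]\ls\Delta$. By \eqref{m1} and the Cauchy--Schwarz inequality, it suffices to prove that $\E(\sum_kO_k^2)^2\ls\Delta$.

On $\{O_k>0\}$ we have $H_{k-1}=0$. On this event, $O_1,\dots,O_{k-1}$ coincide with the overshoots of the shorter sequence $\xi_1,\dots,\xi_{k-1}$. Those overshoots are independent of $O_k$, and they satisfy \eqref{o23} as well. Consequently
\[
\E\Bigl(\sum_kO_k^2\Bigr)^2\le\sum_k\E\xi_k^4+A\Delta^{2/3}\sum_k\E O_k^2\ls\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{e5} in case (b)]
For $0<t\le t_n$,
\[
|U_t(0,w)-U_t(h,w)|\ls zh^2(z+\sqrt t)^{-3}.
\]
For $t\ge z^2$ this follows from \eqref{db} and evenness in $h$. For $t<z^2$ and $|h|\le z/4$, it follows from evenness and $|\varphi_t'(y)|\ls y^{-2}$. For $t<z^2$ and $|h|>z/4$ it is trivial.

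If $D_k\ge1/2$, then \eqref{small} gives $\E O_k^2\ls\gamma_k+\rho\sigma_k^2$. By \eqref{star} and $\sigma_k\ls\rho\ls z$, these indices contribute
\[
\ls\rho\int_0^\infty z(z+\sqrt t)^{-3}\,dt+\rho^3/z^2\ls\rho .
\]
For the other indices $t_{k-1}\ge c$. By Theorem \ref{t2} and \eqref{star}, after separating the indices with $D_k\le\rho$, their contribution is
\[
\ls\sum_k\E O_k^2\ls\sum_k\min\{\sigma_k^2,\gamma_k/D_k\}\ls\rho^2+\rho\sum_k\sigma_k^2/D_k\ls\rho .
\]
This proves Lemma \ref{l4}, and with it Proposition \ref{p2}.
\end{proof}

\end{document}
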